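# Accuracy vs Stability for Dynamic Submodular MRFs of Any Order: Causal Optimization with an Overhead Polylogarithmic in Size and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic MRF presents a new energy at every frame. We seek labelings that are chosen without seeing future frames, have low energy, and change little. We allow arbitrary nonnegative submodular energies on $n$ nodes with $k$ ordered labels, with cliques of any order and no assumed similarity between frames. For a known number $T$ of frames, chosen independently of the algorithm's randomness, we compare with the best total cost in hindsight (energy plus label changes). Up to a small additive term, the expected energy is within a factor $1+\varepsilon$ of that cost, and the expected cost of label changes is within a factor $O(\varepsilon^{-1}\log^{14}(nkT/\varepsilon))$. The best earlier ratio known to us is linear in $nk$. The key is an inequality that bounds every nonnegative submodular energy on a neighborhood described by pairwise distances alone. The method is efficient when clique tables are given explicitly, and exponential in $n$ for a general energy. Conversely, if each frame can be queried only $Q$ times, and only while it is current, every algorithm has ratio $\Omega((n/\log(nQ))^{1/4})$.

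## I. Introduction

Many labeling tasks in vision have to be solved once for every frame of a video. The resulting sequence of Markov Random Fields is called a dynamic MRF. Dynamic graph cuts [2], [3] and the Fast-PD algorithm of Komodakis, Tziritas and Paragios [1] start each frame from the previous solution. They profit when the new solution lies close to the old one.

Whether it does depends on which solution was chosen. An energy can have many nearly optimal labelings, of which only a few remain good in later frames. A poor choice may force large relabelings again and again, even though an almost constant sequence of good labelings exists.

We state the problem as follows. There are $n$ nodes, labels $\{0,\dots,k-1\}$ with $k\ge2$, an initial labeling $x_0$, and a weight $\lambda>0$. At frame $t$ we receive an energy $F_t$ with values in $[0,\infty]$, finite for at least one labeling. It is *submodular*:

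$$F_t(x\vee y)+F_t(x\wedge y)\le F_t(x)+F_t(y),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A *causal* algorithm must choose $x_t$ before it sees $F_{t+1}$. Its cost is

$$\sum_{t=1}^T F_t(x_t)+\lambda\sum_{t=1}^T\|x_t-x_{t-1}\|_1. \tag{1}$$

Let OPT be the minimum of (1) when all frames are known. The model includes binary segmentation, convex priors with arbitrary data terms, and submodular terms of higher or global order. The graph may change from frame to frame.

The objective (1) is itself submodular, so OPT can be computed in polynomial time. Two questions remain:

- Can a causal algorithm be both accurate and nearly as stable as the best sequence in hindsight?
- If so, what computational effort does this take?

Our contributions are the following.

**Accuracy and stability:** Suppose $T$ is known and the frames do not depend on the algorithm's random choice. We achieve expected energy at most $(1+\varepsilon)(\mathrm{OPT}+\varepsilon\lambda)$ and expected switching cost at most $\Gamma(\mathrm{OPT}+\varepsilon\lambda)$, where $\Gamma=O(\varepsilon^{-1}\log^{14}(nkT/\varepsilon))$. A second version controls the expected energy of each individual frame (Theorem 3).

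**Energies of any order:** We show that the mean of a random labeling can be perturbed at little cost in every nonnegative submodular energy simultaneously. The permitted perturbations are described by pairwise inequalities (Theorem 1). This lets us stabilize energies of any order by ordinary network flows.

**Computational efficiency:** For explicit clique tables, the algorithm solves polynomially many linear and convex quadratic programs. For a general energy it reads the entire table. If frames cannot be revisited, polynomially many value queries per frame force a polynomial ratio (Theorem 4).

Section II discusses earlier work. Section III gives the relaxation and the perturbation inequality. Section IV presents the algorithm and its guarantees, Section V studies efficiency, and Section VI concludes. The longer proofs are in Appendices A–C.

## II. Related work

The methods of [1]–[3] reduce the time spent on each frame. They do not compare their label changes with those of the best sequence. Fast-PD also handles non-submodular potentials, which we do not treat. For graph cuts, the offline problem (1) is studied in [10]. Online submodular minimization [11] bounds additive regret against a fixed labeling, which is a different guarantee.

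The closest general result is Sellke's $(N+1)$-competitive algorithm for chasing convex functions in an $N$-dimensional normed space [4]; see also [5]. Applied to the Lovász extension with a common rounding threshold, it gives ratio $O(nk)$ for (1). That ratio does not depend on $T$. Ours is exponentially smaller for polynomial horizons, and remains smaller for $T\le\exp((nk)^c)$ with any fixed $c<1/14$. General convex functions cannot admit such an improvement, because of the $\Omega(\sqrt N)$ lower bound in $\ell_1$ [6].

Bhattacharya, Buchbinder, Levin and Saranurak [7] obtain logarithmic ratios for packing and covering constraints with a $1+\varepsilon$ relaxation. Their framework does not directly express even a smoothness term $|x_p-x_q|$. Its extensions to submodular objectives [8], [9] concern maximization.

Several ingredients of our proofs have earlier sources:

- Lemma A.2 adapts Razborov's random-function argument for submodular complexity measures [13]. We avoid complements by adding a counting function, in the spirit of Berkowitz's slice functions [14].
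- Entropic regularization at several scales appears in [12], and soft assignments to centers are related to [15].
- The contraction in Lemma B.4 is of the type studied by Crandall and Tartar [16]. The dyadic argument after it is that of Rademacher and Menshov.
- The lower bound hides a set inside a submodular function, following Svitkina and Fleischer [17].

## III. Metric relaxations of submodular MRFs

### A. Binary encoding and the Lovász extension

As in [21], encode the label of node $p$ by the bits $[x_p\ge a]$ for $1\le a<k$. Give invalid encodings infinite energy. This preserves submodularity and turns $\ell_1$ distance into Hamming distance. From now on, a labeling is a subset $X$ of a set $V$ of $N=n(k-1)$ points.

Add terminals $\mathbf0,\mathbf1$ and put $\bar V=V\cup\{\mathbf0,\mathbf1\}$. Let $\chi_X$ be the indicator of $X\cup\{\mathbf1\}$. For $z\in\mathbb R^{\bar V}$, define

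$$\hat F(z)=\int_{z(\mathbf0)}^{z(\mathbf1)}F(\{p\in V:z(p)>\theta\})\,d\theta \tag{2}$$

if $z(\mathbf0)\le z(p)\le z(\mathbf1)$ for all $p$, and $\hat F(z)=\infty$ otherwise.

This is the Lovász extension of the submodular function on $\bar V$ that equals $0$ on $\emptyset$ and $\bar V$, equals $F(X)$ on $X\cup\{\mathbf1\}$, and is infinite elsewhere. We use its standard properties [18], [19]. It is nonnegative, convex, positively homogeneous (hence subadditive), and invariant under adding constants. Moreover,

$$\hat F(\chi_X)=F(X),\qquad \hat F(u\vee v)+\hat F(u\wedge v)\le\hat F(u)+\hat F(v).$$

### B. The slack around a fractional labeling

A distribution $\mu$ on labelings has a mean and a *separation metric* on $\bar V$:

$$m=\mathbb E_\mu\chi_X,\qquad d(p,q)=\Pr_\mu[\chi_X(p)\ne\chi_X(q)].$$

Distinct points may have distance zero, and $m(p)=d(p,\mathbf0)$. Convexity gives $\hat F(m)\le\mathbb E_\mu F$. Submodularity gives almost the same bound on a whole neighborhood of $m$ (see Appendix A).

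**Theorem 1 (Perturbation inequality).** *Let $\Lambda=108\ln(N+2)\,(2\log_2(N+2)+3)$ and $0<\gamma\le1/\Lambda$. Suppose that*

$$|(z-m)(p)-(z-m)(q)|\le\gamma\,d(p,q)\qquad\text{for all }p,q\in\bar V. \tag{3}$$

*Then every submodular $F:2^V\to[0,\infty]$ satisfies $\hat F(z)\le(1+\gamma\Lambda)\,\mathbb E_\mu F(X)$.*

Now write an energy as $F=\sum_C F_C$, where each $F_C$ is a nonnegative submodular function of the bits in $C$. The single term $C=V$ is always possible. Include a term, possibly zero, for every singleton. For a pseudometric $d$ on $\bar V$, define

$$F^\sharp(d)=\sum_C\min_{\mu_C}\mathbb E_{\mu_C}F_C. \tag{4}$$

Here $\mu_C$ ranges over distributions on subsets of $C$ whose separation metric agrees with $d$ on $C\cup\{\mathbf0,\mathbf1\}$. An empty minimum is infinite.

The function $F^\sharp$ is convex and is the value of a linear program. At the separation metric $d_X$ of a single labeling, it equals $F(X)$. Applying Theorem 1 to each clique shows that (3), with $m=d(\cdot,\mathbf0)$, implies

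$$\hat F(z)\le(1+\gamma\Lambda)F^\sharp(d). \tag{5}$$

## IV. Causal optimization of dynamic MRFs

Rescale the energies so that $\lambda=1$. At frame $t$, the algorithm receives a polyhedral convex function $f_t$ of a pseudometric, with values in $[0,\infty]$. The main example is $f_t=F_t^\sharp$.

```
draw u uniformly from (0,1), once
for t = 0, 1, ..., T:
    d_t ← RELAX(f_1, ..., f_t)     find a cheap metric
    z_t ← STABILIZE                satisfy (3) while moving little
    X_t ← ROUND(z_t, u)            take a level set
```

Let $P$ consist of $V$ and $N$ copies of each terminal. Given $\varepsilon,\gamma\in(0,1]$, set

$$I=\lceil\log_2(12NT/\varepsilon)\rceil,\qquad r_i=2^{-i},\qquad M=\lceil8N^2T/\varepsilon\rceil,$$

$$K=\max\{3,\ln(2M+NT)\},\qquad \eta=\frac{\varepsilon}{4T},\qquad \kappa=\frac{\gamma}{4I(I+1)}.$$

### A. The regularized primal-dual pair

Let $U_t=\{\mathbf0,\mathbf1\}\cup(V\times\{1,\dots,t\})$. For $p\in V$, write $p_t=(p,t)$ when $t\ge1$. Let $p_0$ be $\mathbf1$ if $p\in X_0$ and $\mathbf0$ otherwise. For a copy $p$ of a terminal, $p_t$ is always that terminal.

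The primal variable is a pseudometric $D\le1$ on $U_t$ with $D(\mathbf0,\mathbf1)=1$. Put $D^s(p,q)=D(p_s,q_s)$ and

$$W_t(D)=\sum_{s=1}^t\Big(f_s(D^s)+\sum_{p\in V}D(p_{s-1},p_s)\Big).$$

The multiset $A_t$ of *anchors* contains $M$ copies of each terminal and one copy of every other point of $U_t$. For a point $v\in U_t$ and each $0\le i\le I$, we define outcomes and scores of the following types.

- **Type $(i)$.** An outcome is $a\in A_t$, with score $-D(v,a)/r_i$.
- **Type $(i,j)$, for $0\le j\le i$.** An outcome is $(a,c,\sigma)\in A_t^2\times\{-1,1\}$, with score
$$-\frac{D(v,a)}{r_i}-\frac{D(v,c)}{r_j}+\sigma\,\frac{D(v,c)-D(a,c)}{Kr_i}.$$
- **Type $(i,*)$.** This is the same, except that $c$ is fixed to $\mathbf0$ and the middle term is omitted.

Each of these types $\tau$ has scale $r_\tau=r_i$. Let $H=O(I^2)$ be the number of types, and put $\omega=1/(3H)$.

The dual variables are distributions $\nu^{p,\tau}$ on the outcomes of type $\tau$, one for each $p\in P$. With $\mathrm{Ent}$ denoting Shannon entropy, define

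$$G_t(D,\nu)=W_t(D)+\omega\sum_{p,\tau}r_\tau\Big(\mathbb E_{\nu^{p,\tau}}[\text{score at }p_t]+\mathrm{Ent}(\nu^{p,\tau})\Big).$$

The maximum over $\nu$ is attained by the Gibbs distributions, which are proportional to $e^{\text{score}}$. Its value is

$$J_t(D)=W_t(D)+\omega\sum_{p,\tau}r_\tau\ln\sum_{\text{outcomes}}e^{\text{score at }p_t}.$$

RELAX finds $D_t$ whose Gibbs distributions $\nu_t$ give a small primal-dual gap:

$$\Phi_t:=J_t(D_t)\le\min_D G_t(D,\nu_t)+\eta. \tag{6}$$

Section V-A explains how. We set $d_t=D_t^t$ and $m_t=d_t(\cdot,\mathbf0)$.

### B. Stabilization by flows

Extend earlier distributions by zero to new outcomes. Write $\pi_i^t(p)=\nu_t^{p,(i)}$, and define

$$\Delta_p(s,t)^2=\sum_\tau r_\tau\|\nu_s^{p,\tau}-\nu_t^{p,\tau}\|_1^2,$$

$$\rho_t(p,q)=r_I+\sum_{i=0}^I r_i\|\pi_i^t(p)-\pi_i^t(q)\|_1\quad(p\ne q),\qquad\rho_t(p,p)=0.$$

The pseudometric $\Delta_p$ measures how much the dual variables of $p$ have changed. The metric $\rho_t$ approximates $d_t$, and its changes are controlled by the $\Delta_p$. Let $\Theta=O(IK^{3/2})$ be the factor in Lemma B.3 that expresses this control.

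STABILIZE starts from $z_t^0=0$ and computes $z_t^1,\dots,z_t^I\in\mathbb R^P$. Level $\ell$ uses

$$b_t^\ell(p,q)=m_t(p)-m_t(q)+\ell\kappa\rho_t(p,q),\qquad \theta_\ell=\frac{\sqrt{\kappa r_\ell}}{128\Theta}.$$

Each level keeps its own time stamp $s_p$ for every point, initially $0$. At frame $t$ it performs three steps.

1. *Refresh* each $p$ with $\Delta_p(s_p,t)>\theta_\ell$, by setting $s_p=t$.
2. For $p\ne q$, let $s=\max(s_p,s_q)$. If $\rho_s(p,q)\le12r_\ell/\kappa$, create an arc $(p,q)$ carrying the constraint
$$y(p)-y(q)\le b_s^\ell(p,q)+\tfrac34r_\ell.$$
3. Let $z_t^\ell$ be the Euclidean projection of $z_t^{\ell-1}$ onto these constraints.

The dual of step 3 is a network flow problem with convex quadratic costs. Only arcs incident to refreshed points change between frames. The output is

$$z_t(p)=m_t(p)+\min_{q\in P}\big(z_t^I(q)-m_t(q)+\gamma d_t(p,q)\big). \tag{7}$$

The following theorem is proved in Appendix B.

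**Theorem 2 (Stability).** *Suppose that*

$$C^*=\min_{X_1,\dots,X_T}\sum_{t=1}^T\big(f_t(d_{X_t})+|X_t\triangle X_{t-1}|\big)$$

*is finite. Then $z_t$ satisfies (3) with respect to $d_t,m_t$ for every $t\ge0$, and*

$$\sum_t f_t(d_t)\le C^*+\varepsilon,\qquad \sum_t\|z_t-z_{t-1}\|_1\le O(I^{12}/\gamma)\,(C^*+\varepsilon).$$

### C. Combining accuracy with stability

By (7), copies of a terminal receive the same value. ROUND returns

$$X_t=\{p\in V:y_t(p)>u\},\qquad y_t(p)=\frac{z_t(p)-z_t(\mathbf0)}{z_t(\mathbf1)-z_t(\mathbf0)}.$$

**Theorem 3 (Main theorem).** *Let $0<\varepsilon\le1$ and let $T$ be known. Let $F_1,\dots,F_T$ be nonnegative submodular energies, each finite somewhere, chosen independently of $u$. There is $\Gamma=O(\varepsilon^{-1}\log^{14}(nkT/\varepsilon))$ for which the following hold.*

*(a) The algorithm with $f_t=F_t^\sharp$ satisfies*

$$\mathbb E\sum_tF_t(x_t)\le(1+\varepsilon)(\mathrm{OPT}+\varepsilon\lambda),\qquad \lambda\,\mathbb E\sum_t\|x_t-x_{t-1}\|_1\le\Gamma(\mathrm{OPT}+\varepsilon\lambda).$$

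*(b) Suppose each frame arrives with a finite budget $B_t\ge\min F_t$. A causal algorithm achieves $\mathbb EF_t(x_t)\le(1+\varepsilon)B_t$ for every $t$, and*

$$\mathbb E\sum_t\|x_t-x_{t-1}\|_1\le\Gamma\Big(\sum_t\|x_t^*-x_{t-1}^*\|_1+\varepsilon\Big)$$

*for every sequence with $x_0^*=x_0$ and $F_t(x_t^*)\le B_t$ for all $t$.*

*Proof.* Take $\gamma=\varepsilon/(4\Lambda)$. In (a), $C^*=\mathrm{OPT}$ after rescaling. In (b), let $f_t$ be zero where $F_t^\sharp\le B_t$ and infinite elsewhere. Then $C^*$ is the least movement that respects the budgets, and Theorem 2 gives $F_t^\sharp(d_t)\le B_t$.

In both cases $F_t^\sharp(d_t)$ is finite. Thus (5) shows that $\hat F_t(z_t)$ is finite, and so $y_t\in[0,1]^V$. By (3), $Z_t=z_t(\mathbf1)-z_t(\mathbf0)\ge1-\gamma$. Therefore

$$\mathbb EF_t(X_t)=\frac{\hat F_t(z_t)}{Z_t}\le\frac{1+\gamma\Lambda}{1-\gamma}F_t^\sharp(d_t)\le(1+\varepsilon)F_t^\sharp(d_t).$$

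At time $0$, every point is at distance zero from its terminal, so rounding returns the given $X_0$. For $t\ge1$, put $\delta=z_t-z_{t-1}$. Point $p$ changes side with probability

$$|y_t(p)-y_{t-1}(p)|=\frac{|\delta(p)-(1-y_{t-1}(p))\delta(\mathbf0)-y_{t-1}(p)\delta(\mathbf1)|}{Z_t}.$$

Since $P$ has $N$ copies of each terminal, these probabilities sum to at most $2\|\delta\|_1$. Theorem 2 and $\Lambda=O(I^2)$ finish the proof. □

Randomization is necessary. Take a binary path whose ends are pinned to different labels. At each frame, put weight $\lambda$ on one edge cut by the previous labeling. A deterministic algorithm pays at least $\lambda$ per frame, whereas some fixed cut costs at most $\lambda(n+T/(n-1))$ in total. At $T=n^2$ the ratio is $\Omega(n)$.

For an unbounded stream, one can restart from the current labeling every $T_0$ frames. Then $\Gamma$ depends on $T_0$ instead of $T$, and each restart adds at most $\lambda(N+1)$ to the benchmark in (a).

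## V. Computational efficiency

### A. Energies with explicit cliques

Condition (6) can be reached by the conditional gradient method [20]. Start from a minimizer of $W_t$. Given $D$ and its Gibbs distributions $\nu$, find a minimizer $D'$ of $G_t(\cdot,\nu)$. This is a linear program. If (6) fails, replace $D$ by $(1-\alpha)D+\alpha D'$.

This step changes a score of scale $r$ by at most $3\alpha/r$. The second derivative of log-sum-exp is a variance. Hence $J_t$ decreases by at least $\alpha\eta-c\alpha^2$, where $c=5N/r_I$. Choosing $\alpha=\eta/(2c)$ gives a decrease of $\eta^2/(4c)$.

All scores are nonpositive, and each type has an outcome of score zero. So $0\le J_t-W_t\le N(2K+1)$, and the number of steps is polynomial in $N,T,1/\varepsilon$.

The whole algorithm therefore uses polynomially many linear programs, convex quadratic programs and evaluations of elementary functions. Their sizes are polynomial in $N,T,1/\varepsilon$ and the total size of the clique tables in (4). A general energy has one table of size $k^n$.

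### B. A barrier for energies given by an oracle

For general energies that are available only while their frame is current, the exponential cost cannot be removed (see Appendix C).

**Theorem 4.** *Let $n$ be sufficiently large, let $Q\ge1$, and suppose that*

$$L=\left\lfloor\Big(\frac{n}{\ln(8n(Q+1))}\Big)^{1/4}\right\rfloor\ge2.$$

*There is a distribution on sequences of $T=L^2$ finite, nonnegative, binary submodular energies on $n$ nodes, with $\lambda=1$ and $\mathbb E\,\mathrm{OPT}\le4n$, that has the following property. Suppose a randomized causal algorithm accesses each energy only through at most $Q$ value queries, all made before the next frame arrives. Then its expected cost is at least $Ln/100$.*

On these instances, $2^n$ queries per frame give ratio $O(\log^{14}n)$ by Theorem 3. Polynomially many queries give ratio $\Omega((n/\log n)^{1/4})$. Even $\exp(n^{1-\delta})$ queries, for fixed $0<\delta<1$, give ratio $\Omega(n^{\delta/4})$.

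## VI. Conclusions

Dynamic MRFs with nonnegative submodular energies of any order can be optimized causally, with an overhead in label changes that is polylogarithmic in size and horizon. Submodularity leaves pairwise room around every fractional solution, and flows can use that room to suppress unnecessary changes. When frames are available only through transient oracles, this performance is incompatible with polynomial query complexity.

We have not optimized the exponent 14, and the algorithm is not intended as a practical replacement for Fast-PD. We do not know whether the dependence on $T$ can be removed, or whether access to all past oracles allows a polynomial-time algorithm with the same guarantee.

## Appendix A: Proof of Theorem 1 about perturbations of the mean

We may assume that $F$ is finite on the support of $\mu$. Two lemmas are needed.

**Lemma A.1.** *Let $\|u-v\|_\infty\le1$ and $\chi=\chi_X$. Let $w$ equal $u$ where $\chi=1$ and $v$ elsewhere, and let $w'$ make the opposite choices. Then*

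$$\hat F(w+\chi)+\hat F(w'+\chi)\le\hat F(u)+\hat F(v)+2F(X).$$

*Proof.* Checking the two values of $\chi$ gives

$$(u+1)\wedge(v+2\chi)=w+\chi,\qquad (u+1)\vee(v+2\chi)=w'+\chi+1.$$

Apply submodularity, invariance under constants, and subadditivity. □

The *atoms* of a list $X_1,\dots,X_s$ are the classes of points of $\bar V$ that no $\chi_{X_i}$ distinguishes.

**Lemma A.2.** *Let $h=\sum_{i\le s}\chi_{X_i}$. If $g:\bar V\to[0,1]$ is constant on atoms, then*

$$\hat F(2h+g)\le4\sum_iF(X_i).$$

*Proof.* Let $h_i$ be the sum of the first $i$ indicators. Let $R_i$ assign an independent fair bit to each atom of the first $i$ sets. Apply Lemma A.1 with $X=X_i$ to two independent copies of $h_{i-1}+R_{i-1}$. Both functions on its left side are distributed as $h_i+R_i$. Hence

$$\mathbb E\hat F(h_i+R_i)\le\mathbb E\hat F(h_{i-1}+R_{i-1})+F(X_i).$$

Since $R_0$ is constant, $R=R_s$ satisfies $\mathbb E\hat F(h+R)\le\sum_iF(X_i)$.

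By convexity it suffices to treat $g$ with values in $\{0,1\}$. Put $R'=R+g\pmod2$. Then

$$2h+g+1=\big[(h+R)\vee(h+R')\big]+\big[(h+1-R)\vee(h+1-R')\big].$$

The functions $R,R',1-R,1-R'$ all have the same law. Since $\hat F\ge0$, we have $\hat F(u\vee v)\le\hat F(u)+\hat F(v)$. Use subadditivity and take expectations. □

**Proof for Theorem 1.** Write $z=m+\gamma g$, so that $|g(p)-g(q)|\le d(p,q)$. Put $\bar N=N+2$ and $A=6\ln\bar N$. For $X$ in the support of $\mu$, define

$$\delta(X)=\min\{d(p,q):\chi_X(p)\ne\chi_X(q)\}>0.$$

Use the scales $r_j=2^{-j}$ for $0\le j\le J$, where $r_J$ is at most the least positive distance.

*Sampling.* Form a list $\mathcal X_j$ containing $n_j(X)$ copies of each $X$. The numbers $n_j(X)$ are independent Poisson variables with means

$$\frac{A\,\mu(X)}{\max\{r_j,\delta(X)\}}\quad\text{if }r_j\le\bar N^2\delta(X),\qquad 0\quad\text{otherwise}.$$

An excluded set separates some pair at distance below $r_j/\bar N^2$. By a union bound, the excluded sets have total probability at most $r_j/2$.

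Consider a pair at distance $D\ge r_j$. The non-excluded sets that separate it have probability at least $D/2$, and each has $\delta(X)\le D$. So the pair lies in a single atom with probability at most $e^{-A/2}=\bar N^{-3}$.

Thus, with probability at least $1/2$, all atoms have diameter below $r_j$. Condition each list on this event. This at most doubles the means, so

$$\sum_jr_j\,\mathbb En_j(X)\le2A\mu(X)\sum_{r_j\le\bar N^2\delta(X)}\frac{r_j}{\max\{r_j,\delta(X)\}}\le2A(2\log_2\bar N+3)\mu(X). \tag{8}$$

*Decomposition.* Let $g_j$ replace $g$ by its minimum on each atom of $\mathcal X_j$. Let $\mathcal X_{-1}$ be empty and $g_{-1}=\min g$. Then $g_J=g$. The difference $g_j-g_{j-1}$ takes values in $[-r_j,2r_j]$ and is constant on the atoms of the concatenation of $\mathcal X_j$ and $\mathcal X_{j-1}$.

Apply Lemma A.2 to $(g_j-g_{j-1}+r_j)/(3r_j)$, multiply by $3r_j$, and sum over $j$. Subadditivity gives

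$$\hat F\Big(g+\sum_Xa_X\chi_X\Big)\le2\sum_Xa_XF(X),\qquad a_X=\sum_j6r_j\big(n_j(X)+n_{j-1}(X)\big).$$

By convexity, the same inequality holds with $\bar a_X=\mathbb Ea_X$ in place of $a_X$. Since $a_X\le9\sum_jr_jn_j(X)$, inequality (8) gives $\bar a_X\le\Lambda\mu(X)$. Finally,

$$z=\gamma\Big(g+\sum_X\bar a_X\chi_X\Big)+\sum_X(\mu(X)-\gamma\bar a_X)\chi_X.$$

The coefficients in the last sum are nonnegative. Therefore

$$\hat F(z)\le\sum_X(\mu(X)+\gamma\bar a_X)F(X)\le(1+\gamma\Lambda)\mathbb E_\mu F.\qquad\square$$

## Appendix B: Proof of Theorem 2 about the stability of the algorithm

We first bound changes of the dual variables by the growth of $\Phi_t$. We then show that they control the constraints of each projection.

**Lemma B.1.** *For $0\le s<t\le T$,*

$$\Phi_t-\Phi_s+\eta\ge f_t(d_t)+\frac\omega2\sum_{p\in P}\Delta_p(s,t)^2. \tag{9}$$

*Moreover, $\Phi_t-\Phi_0+T\eta\le C^*+\varepsilon$.*

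*Proof.* For any distribution $\nu$ on a set of outcomes,

$$\ln\sum e^{\text{score}}=\mathbb E_\nu[\text{score}]+\mathrm{Ent}(\nu)+\mathrm{KL}(\nu\,\|\,\text{Gibbs}).$$

Apply this to each term of $J_t(D_t)$ with $\nu=\nu_s^{p,\tau}$, which is allowed because $A_s\subseteq A_t$. Replacing $p_t$ by $p_s$ changes a score by at most $3D_t(p_s,p_t)/r_\tau$. Since $3\omega H=1$, the total loss is at most $\sum_{p\in V}D_t(p_s,p_t)$.

On the other hand, the triangle inequality gives

$$W_t(D_t)\ge W_s(D_t|_{U_s})+f_t(d_t)+\sum_{p\in V}D_t(p_s,p_t).$$

Consequently,

$$\Phi_t\ge G_s(D_t|_{U_s},\nu_s)+f_t(d_t)+\omega\sum_{p,\tau}r_\tau\,\mathrm{KL}(\nu_s^{p,\tau}\|\nu_t^{p,\tau}).$$

Now (6) and Pinsker's inequality give (9).

For the second claim, take an optimal sequence and place every point of $U_t$ at its terminal. The resulting pseudometric $D^*$ has $W_t(D^*)\le C^*$. Each terminal location holds between $M$ and $M+NT$ anchors. At time zero, the sums of exponentials at the two terminals are equal by symmetry. Each such sum therefore grows by a factor of at most $(1+NT/M)^2$.

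It follows that $J_t(D^*)-\Phi_0\le C^*+2N^2T/M\le C^*+\varepsilon/4$. Finally, $\Phi_t\le J_t(D^*)+\eta$ by (6), and $(T+1)\eta\le\varepsilon/2$. □

**Lemma B.2.** *For $p\ne q$,*

$$\frac{d_t(p,q)}{8K}\le\rho_t(p,q)\le4(I+1)d_t(p,q)+r_I.$$

*Proof.* Put $d=d_t(p,q)$. By the triangle inequality, $\pi_i^t(p)$ and $\pi_i^t(q)$ agree pointwise within a factor $e^{2d/r_i}$. Their $\ell_1$ distance is at most $\min\{2,e^{2d/r_i}-1\}\le4d/r_i$. This proves the upper bound.

Since $p_t$ is itself an anchor and $|A_t|\le e^K$,

$$\Pr_{a\sim\pi_i^t(p)}[D_t(p_t,a)>(K+2)r_i]\le e^{-2}<\tfrac14. \tag{10}$$

If $r_I\ge d/(2K+4)$, the lower bound is immediate. Otherwise take the largest $r_i<d/(2K+4)$, so that $r_i\ge d/(8K)$. The balls of radius $(K+2)r_i$ around $p_t$ and $q_t$ are disjoint. By (10), $\|\pi_i^t(p)-\pi_i^t(q)\|_1\ge1$. □

**Lemma B.3.** *There is $\Theta=O(IK^{3/2})$ such that, for $p\ne q$ and $s<t$,*

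$$|\rho_s-\rho_t|+|\nabla m_s-\nabla m_t|\le\Theta\,\Delta\sqrt{\max(\rho_s,\rho_t)}.$$

*Here the metrics are evaluated at $(p,q)$, $\nabla m=m(p)-m(q)$, and $\Delta=\Delta_p(s,t)+\Delta_q(s,t)$.*

*Proof.* Unprimed quantities refer to time $s$, and primed ones to time $t$. Let $r=r_i$ be the smallest scale that is at least both $d_s(p,q)$ and $d_t(p,q)$. Lemma B.2 and $\rho\ge r_I$ give $r\le16K\max(\rho_s,\rho_t)$. Put

$$\phi(c)=D_s(p_s,c)-D_s(q_s,c),$$

and define $\phi'$ in the same way. Both are bounded by $r$ in absolute value.

*Step 1.* Let $j\le i$ or $j=*$, and let $\pi_*$ be the point mass at $\mathbf0$. We claim that

$$\mathbb E_{c\sim\pi_j(p)}|\phi(c)-\phi'(c)|=O(K\sqrt r\,\Delta). \tag{11}$$

Set $h_p(a,c)=(D_s(p_s,c)-D_s(a,c))/(Kr)$. The type $(i,j)$ distribution of $p$ is

$$\nu(a,c,\sigma)=\pi_i(p)(a)\,\pi_j(p)(c)\,e^{\sigma h_p(a,c)}/Z.$$

The triangle inequality and Jensen's inequality give

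$$Z\le2\,\mathbb E_{a\sim\pi_i(p)}e^{D_s(p_s,a)/(Kr)}\le2|A_s|^{1/K}\le2e.$$

So the $(a,c)$-marginal $\bar\nu$ is at least $\pi_i(p)\otimes\pi_j(p)/e$. Since $\nu(a,c,1)-\nu(a,c,-1)=\bar\nu\tanh h_p$, and similarly at time $t$,

$$\mathbb E_{\bar\nu}|\tanh h_p-\tanh h_p'|\le2\|\nu-\nu'\|_1\le2\Delta/\sqrt r.$$

The same holds for $q$. Moreover, $\pi_i(p)\otimes\pi_j(p)\le e^4\,\pi_i(q)\otimes\pi_j(q)$. Under $\pi_i(p)\otimes\pi_j(p)$, both absolute differences of hyperbolic tangents therefore have mean $O(\Delta/\sqrt r)$.

Restrict to anchors with $D_s(p_s,a)\le(K+2)r$. By (10), this event has probability at least $3/4$, and it is independent of $c$. On it, $|h_p|,|h_q|\le2$.

For $|h|\le2$ and any $h'$, we have $\min(1,|h-h'|)\le\cosh^2(3)\,|\tanh h-\tanh h'|$. Also, $\phi=Kr(h_p-h_q)$ and $|\phi-\phi'|\le2r\le Kr$, so

$$\frac{|\phi-\phi'|}{Kr}\le\min(1,|h_p-h_p'|)+\min(1,|h_q-h_q'|).$$

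Averaging proves (11). The case $j=*$ bounds $|\nabla m_s-\nabla m_t|$.

*Step 2.* For $j\le i$, put $\pi=\pi_j(p)$ and $g=r_j(e^{\phi/r_j}-1)$. The distribution $\pi_j(q)$ is proportional to $\pi e^{\phi/r_j}$. Hence

$$r_j\|\pi_j(p)-\pi_j(q)\|_1=\frac{\mathbb E_\pi|g-\mathbb E_\pi g|}{1+\mathbb E_\pi g/r_j}.$$

We have $|g|,|g'|\le2r$ and $|g-g'|\le e|\phi-\phi'|$. Between the two times, the mean of $g$ changes by at most

$$Y=e\,\mathbb E_\pi|\phi-\phi'|+2r\|\pi-\pi'\|_1=O(K\sqrt r\,\Delta).$$

The numerator is at most $4r$ and changes by at most $4Y$. The denominator is at least $1/e$ and changes by at most $Y/r_j$. Thus the $j$th term of $\rho$ changes by $O(Y)$.

For $j>i$, the definition of $\Delta$ bounds the change of the $j$th term by $\sqrt{r_j}\,\Delta$. Summing over all $j$ gives $O(IK\sqrt r\,\Delta)$, as required. □

**Lemma B.4.** *For every level $\ell$, time $t$, and pair $p,q$,*

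$$z_t^\ell(p)-z_t^\ell(q)\le b_t^\ell(p,q)+r_\ell. \tag{12}$$

*If $S$ is the set refreshed by level $\ell\ge1$ at time $t\ge1$, then*

$$\|z_t^\ell-z_{t-1}^\ell\|_1\le\|z_t^{\ell-1}-z_{t-1}^{\ell-1}\|_1+8r_\ell|S|. \tag{13}$$

*Proof.* We use induction on $\ell$. Inequality (12) holds at level zero because $0\le m_t\le1$. For $\ell\ge1$, write $r=r_\ell$, $b=b_t^\ell$, $g=z_t^{\ell-1}$ and $y=z_t^\ell$. The function $b$ satisfies the triangle inequality. The induction hypothesis is

$$g(p)-g(q)\le b(p,q)-\kappa\rho_t(p,q)+2r. \tag{14}$$

*The stored constraints are accurate.* Let $s=\max(s_p,s_q)$, taken after the refreshes at time $t$. Both $\Delta_p(s,t)$ and $\Delta_q(s,t)$ are at most $2\theta_\ell$. Lemma B.3 gives $|\sqrt{\rho_s}-\sqrt{\rho_t}|\le\sqrt{\kappa r}/32$.

If the arc $(p,q)$ is absent, it follows that $\rho_t(p,q)\ge9r/\kappa$. If it is present, both square roots are at most $4\sqrt{r/\kappa}$. Since $\ell\kappa\le1$, Lemma B.3 then gives $|b_s^\ell(p,q)-b(p,q)|\le r/8$. The right side of its constraint thus lies in

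$$[\,b(p,q)+\tfrac58r,\ b(p,q)+\tfrac78r\,]. \tag{15}$$

In particular $m_t$ is feasible, so the projection exists.

*The correction is small.* By the optimality conditions, $g-y$ is the net outflow of a nonnegative flow supported on tight arcs. By (15), there is no tight cycle. The flow therefore decomposes into paths from points with $g>y$ to points with $g<y$.

For such a path from $p$ to $q$, we have $y(p)-y(q)\ge b(p,q)$. By (14),

$$(g(p)-y(p))+(y(q)-g(q))\le2r.$$

Hence $\|y-g\|_\infty\le2r$. For an absent arc, (14) now gives $y(p)-y(q)\le b(p,q)-9r+6r$. For a present arc, use (15). This proves (12).

Two consecutive tight arcs would give a difference of at least $b+5r/4$ between their outer endpoints, contradicting (12). So no point both sends and receives flow, and the total flow incident to any point is at most $2r$.

*Changes are not amplified.* Let $g^-,y^-$ be the vectors at time $t-1$. Constraints between points outside $S$ are the same at both times. Put $B=\{p\notin S:y(p)>y^-(p)\}$.

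An arc from $B$ to $P\setminus(B\cup S)$ is slack at time $t-1$. An arc in the opposite direction is slack at time $t$. Summing the optimality conditions over $B$ gives

$$\sum_B(y-y^-)\le\sum_B(g-g^-)+(\text{flow between }B\text{ and }S\text{ at both times}).$$

Add the symmetric inequality for $\{p\notin S:y(p)<y^-(p)\}$. The flow terms total at most $4r|S|$. On $S$ itself, $|y-y^-|\le|g-g^-|+4r$. This proves (13). □

**Proof for Theorem 2.** By (7), $z_t-m_t$ is a minimum of $\gamma$-Lipschitz functions, so (3) holds. Summing (9) over consecutive times bounds $\sum_tf_t(d_t)$ by $C^*+\varepsilon$.

By (12) and Lemma B.2, the function $z_t^I-m_t$ has differences at most $\gamma d_t(p,q)+2r_I$. Thus $-2r_I\le z_t-z_t^I\le0$. The final correction (7) adds at most $6NTr_I\le\varepsilon/2$ to the total movement.

It remains to count refreshes. Put $h=1+\log_2T$. Apply Lemma B.1 to the consecutive dyadic intervals of each fixed length within $[0,T]$. Summing over the lengths gives

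$$\sum_{\text{dyadic }[s,t]}\ \sum_p\Delta_p(s,t)^2\le\frac{2h}{\omega}(C^*+\varepsilon).$$

At a fixed level, the intervals between successive refreshes of $p$ have disjoint interiors. Each has $\Delta_p>\theta_\ell$ and splits into at most $2h$ dyadic intervals. By the triangle and Cauchy–Schwarz inequalities, the total number $n_\ell$ of refreshes at that level satisfies

$$\theta_\ell^2\,n_\ell\le\frac{4h^2}{\omega}(C^*+\varepsilon).$$

Sum (13) over all times and levels. The movement of $z^I$ is at most

$$\sum_\ell8r_\ell n_\ell=O\!\left(\frac{I\Theta^2h^2}{\kappa\omega}\right)(C^*+\varepsilon).$$

Since $K,h=O(I)$, this is $O(I^{12}/\gamma)(C^*+\varepsilon)$. □

## Appendix C: Proof of Theorem 4 about oracle algorithms

The idea is to hide a slowly changing cheap labeling. An algorithm that cannot find it must follow a rapidly changing order of the nodes. The initial labeling is empty.

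**The hidden labeling.** Each node independently has a class $j\in\{0,\dots,L\}$ and a hidden bit. Initially the class is uniform, and the bit is $1$ with probability $j/L$. One step is defined as follows.

- From an interior class, the bit is unchanged. The class increases by one with probability $(j+1)/(2j)$ if the bit is $1$, and $(L-j-1)/(2(L-j))$ if it is $0$. Otherwise it decreases by one.
- From class $0$ or $L$, nothing changes with probability $1/2$. Otherwise the node enters the adjacent class $j'$ and draws a new bit with mean $j'/L$.

By Bayes' rule and induction, the classes perform independent simple random walks that hold with probability $1/2$ at the ends. Their uniform distribution is stationary. Given all class histories up to the present, the current bits are independent, with means $j/L$.

Take two steps between consecutive frames. At frame $t$, let $C_0,\dots,C_L$ be the classes and $R_t$ the set of nodes with bit $1$. A node changes its bit in one step with probability $1/(L(L+1))$. Hence $\mathbb E|R_t\triangle R_{t+1}|\le2n/L^2$.

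**The energies.** Put $\beta=L\ln(8n(Q+1))$ and

$$Y_j(S)=|(S\cap C_j)\setminus R_t|+|(C_{j+1}\setminus S)\cap R_t|,$$

$$F_t(S)=|S\cap C_0|+|C_L\setminus S|+\sum_{j<L}\min\{|S\cap C_j|,\ |C_{j+1}\setminus S|,\ \beta+Y_j(S)\}.$$

To see that a summand is submodular, introduce auxiliary vertices $v_0,v_1$. Give each node of $C_j$ with hidden bit $b$ a unit arc to $v_b$. Give each node of $C_{j+1}$ with hidden bit $b$ a unit arc from $v_b$. Add an infinite arc $v_0\to v_1$ and an arc $v_1\to v_0$ of capacity $\beta$. Minimizing the directed cut over the sides of $v_0,v_1$ gives exactly the summand, and partial minimization preserves submodularity.

We have $F_t(R_t)\le L\beta$. Following $R_t$ therefore shows that

$$\mathbb E\,\mathrm{OPT}\le n+TL\beta+2Tn/L^2\le4n.$$

Let $\tilde F_t$ be the energy obtained by deleting the third entry of each minimum. It depends only on the classes.

**Lemma C.1.** *With probability at least $7/8$, $F_t$ and $\tilde F_t$ agree on every query and every output of the algorithm.*

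*Proof.* Fix the class history up to frame $t$, a set $S$, and an index $j$. Let $a=\min\{|S\cap C_j|,|C_{j+1}\setminus S|\}$. Then $Y_j(S)$ is a sum of independent bits, with mean

$$\Big(1-\frac jL\Big)|S\cap C_j|+\frac{j+1}{L}|C_{j+1}\setminus S|\ge\Big(1+\frac1L\Big)a.$$

Use the exponential Markov inequality with parameter $\delta=1/L$. Since $(1-e^{-\delta})(1+\delta)\ge\delta$,

$$\Pr[\beta+Y_j(S)<a]\le\exp\big(\delta(a-\beta)-(1-e^{-\delta})(1+\delta)a\big)\le e^{-\beta/L}.$$

Now run the algorithm on the energies $\tilde F_t$. Its queries and output at frame $t$ depend only on its coins and the class history so far. A union bound shows that the probability of any disagreement is at most

$$T(Q+1)L\,e^{-\beta/L}=\frac{L^3}{8n}\le\frac18.$$

If there is no disagreement, the true execution is identical. □

**Lemma C.2.** *Let $w=n/(16(L+1))$. For sufficiently large $n$, with probability at least $7/8$, every $t<T$ and every set $S$ satisfy*

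$$\tilde F_t(S)+\tilde F_{t+1}(S)\ge w.$$

*Proof.* There are $4(L+1)$ equally likely two-step routes through the classes. By a Chernoff bound, each route is followed by at least $2w$ nodes between every two consecutive frames, except with probability $4(L+1)Te^{-n/(32(L+1))}\le1/8$. Assume this event. Then every class has at least $2w$ nodes at every frame.

Call a class *empty* if fewer than $w$ of its nodes are in $S$, and *full* if fewer than $w$ are outside $S$. No class is both. No route joins an empty class at one frame to a full class at the other.

Suppose both energies are below $w$. At both frames, class $0$ is empty and class $L$ is full. Moreover, for every $j<L$, either class $j$ is empty or class $j+1$ is full. So every class above a non-empty class is full.

Let $j\ge1$ be the first non-empty class at frame $t$. If $j=L$, the route $L-1\to L\to L$ joins an empty class to a full one, which is impossible.

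If $j<L$, the route $j+1\to j\to j-1$ shows that class $j-1$ is non-empty at frame $t+1$. The route $j-1\to j\to j+1$ shows that class $j+1$ is not full at that frame. This is again a contradiction. □

**Proof for Theorem 4.** Both lemmas apply with probability at least $3/4$. Each node occurs in at most two terms of $\tilde F_t$, so flipping it changes that energy by at most $2$. The outputs $S_t$ therefore satisfy

$$F_t(S_t)+F_{t+1}(S_{t+1})+2|S_t\triangle S_{t+1}|\ge\tilde F_t(S_t)+\tilde F_{t+1}(S_t)\ge w.$$

Summing over $t<T$ shows that the total cost is at least $(T-1)w/2=(L-1)n/32$. Its expectation is at least $3(L-1)n/128\ge Ln/100$. □
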